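# The Least Bias of Non-negative Spectrum Estimates for Gaussian Spatial Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tapering gives non-negative spectrum estimates on a $d$-dimensional grid with edge effect bias $O(N^{-2})$, where $N$ is the shortest side. We find the exact order of the least worst-case bias, at a fixed frequency, among all non-negative estimates. The fields are zero-mean, stationary and Gaussian, their autocovariances have a bounded absolute moment of known order $q>2$, their spectra may vanish, and $N$ grows as a power of the sample size. On a square the order is $N^{-2}(\log N)^{-1/2}$. On a cube with $d\ge3$ it is $N^{-\theta}$, where
$$\theta=\max\left\{1+\frac{dq}{2(q+d-2)},\ \frac{dq}{2q+d-4}\right\}>2.$$
If the second moment of the estimate may grow only polynomially, then on squares and three-dimensional cubes tapering can be improved by at most a factor of order $(\log N)^{1/4}$. Under that restriction we find the exact order for $d\ge4$ and for elongated grids.

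MSC: 62M30, 62M15, 62C20

Keywords: edge effect; non-negative estimate; minimax bias; tapering.

## 1. INTRODUCTION

Consider a real, zero-mean stationary field $x_t$, $t\in\mathbb Z^d$, $d\ge2$, with autocovariances $\gamma_u$ and spectral density
$$f(\lambda)=(2\pi)^{-d}\sum_{u\in\mathbb Z^d}\gamma_ue^{-iu.\lambda}.\tag{1.1}$$
It is observed for $1\le t_j\le n_j$, $j=1,\dots,d$. We write $n=\prod_jn_j$ and label the axes so that $N=n_1$ is the smallest $n_j$. We ask how small the bias of an estimate of $f(\lambda)$ can be if the estimate is never negative.

The usual sample autocovariances have an edge effect bias of order $N^{-1}$. Guyon (1982) removed it by changing their divisors, at the expense of non-negative definiteness, while Dahlhaus and Künsch (1987) reduced it by tapering. Robinson (2007) studied the consequences for kernel estimates of $f(\lambda)$, and showed that tapering lowers the edge effect term to $O(N^{-2})$ while preserving non-negativity. He mentioned higher-order and flat-top kernels as means of going further, but observed that these can give negative estimates.

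Among non-negative quadratic forms the order $N^{-2}$ cannot be improved. For time series this is the order achieved by the minimum bias tapers of Papoulis (1973) and Riedel and Sidorenko (1995); see also Section 5. Eckle, van Delft and Dette (2024) noted a similar limit to tapering for irregularly spaced data.

Non-negative estimates need not be quadratic, however. One can take the positive part of a flat-top estimate (Politis and Romano, 1996; Politis, 2011). This does not increase mean squared error, so it gives a bias no larger than the root mean squared error. On cubes the minimax order of the latter is $n^{-q/(2q+d)}$ for smoothness $q$ (see Kartsioukas, Stoev and Hsing, 2023). In other settings, Hartung (1981) minimized the bias of non-negative quadratic estimates of variance components, Jacob and Thiery (2015) studied the existence of non-negative unbiased estimates, and Derumigny and Schmidt-Hieber (2023) bounded variance below in terms of bias. These results do not determine the least bias in our problem.

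For an estimate $T$, let $\operatorname{bias}(T)$ be the supremum of $|ET-f(\lambda)|$ over Gaussian fields satisfying
$$\sum_{u\in\mathbb Z^d}(1+|u|)^q|\gamma_u|\le1,\tag{1.2}$$
a uniform version of Robinson's Assumption 3. Let $B_n$ be the infimum of $\operatorname{bias}(T)$ over all measurable $T\ge0$. Let $B_n(H)$ be the infimum when we also require $ET^2\le e^H$ for all these fields. Define
$$\alpha_n=\frac{\varepsilon_n^{1/2}}N,\qquad \varepsilon_n=N^{-q}\vee\begin{cases}(n\log n)^{-1},&d=2,\\ n^{-q/(q+d-2)},&d\ge3,\end{cases}\tag{1.3}$$
$$\beta_n=N^{-q}\vee\begin{cases}N^{d/2-2}n^{-1/2},&d=2,3,\\ (n\log n)^{-1/2},&d=4,\\ n^{-q/(2q+d-4)},&d\ge5,\end{cases}\tag{1.4}$$
where $\vee$ denotes maximum. We prove that, when $q>2$ and $N$ grows as a power of $n$,
$$B_n\asymp\min(\alpha_n,\beta_n).\tag{1.5}$$

For equal $n_j$ this gives the orders in the abstract. They are smaller than both $N^{-2}$ and $n^{-q/(2q+d)}$ for every $d\ge2$ and $q>2$. They are larger than $N^{-q}$, which is the order of the least bias without the sign restriction. The second expression for $\theta$ exceeds the first precisely when $d(d-6)>4(q-2)$. The rate $\beta_n$ is attained by a positive part estimate, whereas $\alpha_n$ needs a quite different construction.

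Section 2 gives lower bounds for $B_n$ and $B_n(H)$. Section 3 constructs a family of tapered transforms and uses it to attain $\beta_n$. Section 4 attains $\alpha_n$, completing the proof of (1.5), and Section 5 discusses the scope of the results.

## 2. LOWER BOUNDS

Two assumptions are used throughout.

**Assumption 1:** $x_t$ is zero-mean, stationary and Gaussian, and satisfies (1.2) for a given $q>2$. The frequency $\lambda\in(-\pi,\pi]^d$ is fixed.

**Assumption 2:** As $n\to\infty$, $N\asymp n^\phi$ for some $\phi\in(0,1/d]$.

Generic positive constants $c,C$ depend only on $d,q,\lambda$ and the constants in Assumption 2. Bounds hold for large $n$, uniformly over the fields in Assumption 1. We put $g=(2\pi)^df$ and, in proofs, estimate $a=g(\lambda)\in[0,1]$. The left side of (1.2) is denoted $\|g\|$. We drop the subscript from $\alpha_n,\beta_n,\varepsilon_n$ when convenient.

Since $n\ge N^d$,
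$$N^{-q}\le\varepsilon\le\beta\le N^{-2}.\tag{2.1}$$
Call the grid *thin* if $\phi(q+d-2)\le1$. For thin grids, substituting $n\ge cN^{q+d-2}$ in (1.3) and (1.4) gives
$$\varepsilon\asymp N^{-q},\qquad\beta\le CN^{-1-q/2}\le C\alpha.\tag{2.2}$$
For other grids $\varepsilon$ equals the second term of its maximum in (1.3), and $\varepsilon^{-1/q}\le Nn^{-c}$.

**Theorem 1** *Under Assumptions 1 and 2,*
$$B_n\ge c\min(\alpha_n,\beta_n).$$

**Proof:** For $M=N$ or $M=2N$ we have $|\cos M\lambda_1|\ge\frac12$. The spectra $g(\nu)=\frac12$ and $g(\nu)=\frac12+cN^{-q}\cos M\nu_1$ satisfy (1.2) and give the same distribution of the data. Thus every estimate has bias at least $cN^{-q}$, and we may suppose that $\beta>N^{-q}$.

We embed the data in a periodic model, as did Cai, Ren and Zhou (2013) and Romero and Speckbacher (2021), but with shifted frequencies. Define the $2^dn$ nodes
$$\nu^{(k)}=(\nu_*+\pi k_1/n_1,\ \pi k_2/n_2,\dots,\pi k_d/n_d),\qquad0\le k_j<2n_j.$$
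Let $\omega(\nu)$ be the distance from $\nu$ to $\{\lambda,-\lambda\}$, in the maximum norm modulo $2\pi$. We can choose $\nu_*$ so that $\omega\ge\pi/(4N)$ at every node.

Suppose $g$ is a non-negative even trigonometric polynomial of degree at most $N$ in each variable. Let the $Y_k$ be exponential with means $g(\nu^{(k)})$, and the $\vartheta_k$ uniform on $(0,2\pi)$, all independent. Then
$$(2^dn)^{-1/2}\sum_k(2Y_k)^{1/2}\cos(t.\nu^{(k)}+\vartheta_k)$$
is a Gaussian field with autocovariances
$$(2^dn)^{-1}\sum_kg(\nu^{(k)})\cos(u.\nu^{(k)})=\gamma_u,\qquad|u_j|<n_j.\tag{2.3}$$
On averaging over the $\vartheta_k$, it suffices to consider non-negative functions $T$ of the $Y_k$.

Put $\psi_0(\nu)=\sum_j\sin^2(\nu_j/2)$. Let $\psi(\nu)=\psi_0(\nu-\lambda)$ if $\lambda\in\{0,\pi\}^d$, and $\psi(\nu)=\psi_0(\nu-\lambda)\psi_0(\nu+\lambda)$ otherwise. Then $\psi\asymp\omega^2$. For integers $1\le l\le N$ put
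$$F_l(\nu)=\sum_\pm\prod_{j=1}^d\left\{\frac{\sin\frac12l(\nu_j\pm\lambda_j)}{l\sin\frac12(\nu_j\pm\lambda_j)}\right\}^2.$$
We have $0\le F_l\le2$, $F_l\ge c$ where $\omega\le1/l$, $\|F_l\|\le Cl^q$, and $\sum_kF_l(\nu^{(k)})=2^{d+1}nl^{-d}$.

At most $Cnr^d$ nodes have $\omega\le r$. Split the nodes with $\omega\le1/l$ into dyadic shells, and use $1/\psi\le Cl^2$ at the others. This gives
$$J_l:=\sum_k\frac{F_l}\psi(\nu^{(k)})\le\begin{cases}Cn\log(2N/l),&d=2,\\ Cnl^{2-d},&d\ge3.\end{cases}\tag{2.4}$$
In the rest of this section $l,m,R$ are powers of 2, and $m$ is the largest one not exceeding $\beta^{-1/q}$. From (2.4) and (1.4),
$$\sum_{m\le l\le N}l^2J_l\le C\beta^{-2}.\tag{2.5}$$

For $m\le R\le N$ define $S_R=N^2F_R+\sum_{m\le l\le R}l^2F_l$. There is a constant $C_0$ such that at every node
$$4F_m^2/\psi\le C_0S_R.\tag{2.6}$$
To see this, use the term $N^2F_R$ where $\omega\le1/R$, the term $l^2F_l$ where $1/(2l)<\omega\le1/l$, and the term $m^2F_m$ where $\omega>1/m$.

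Now take $R$ to be the largest power of 2 not exceeding $\varepsilon^{-1/q}$, and $\delta=c_1\min(\alpha,\beta)$ with $c_1\le1$. Consider
$$g_0=c_0\psi,\qquad g_1=c_0(\psi+\delta F_m),\qquad g_2=c_0(\psi+2\delta F_m+C_0\delta^2S_R).\tag{2.7}$$
Since $\delta m^q\le1$ and $\delta^2N^2R^q\le1$, all three satisfy (1.2) for a small constant $c_0$. Since $\delta N^2\le1$,
$$g_0(\lambda)=0,\qquad g_1(\lambda)\ge c\delta,\qquad g_2(\lambda)\le C\delta.\tag{2.8}$$

Let $s_k$ and $\eta_k$ be the values of $\delta F_m/\psi$ and $C_0\delta^2S_R/\psi$ at $\nu^{(k)}$. For small $c_1$ we have $s_k\le\frac12$, and (2.6) gives $\eta_k\ge4s_k^2$. Write $p_i$ for the joint density of the $Y_k$ under $g_i$, and $Y_k^*=Y_k/g_1(\nu^{(k)})$. Then
$$\Lambda:=\log\frac{p_1^2}{p_0p_2}=\sum_k\left\{\log\frac{1+2s_k+\eta_k}{(1+s_k)^2}-r_kY_k^*\right\}\le\sum_k(\eta_k-r_kY_k^*),\tag{2.9}$$
where
$$r_k=\frac{\eta_k(1-s_k)-2s_k^2}{1+2s_k+\eta_k}\in[0,\eta_k].$$

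If the grid is not thin, (2.4) gives $N^2J_R\le CN^2/\varepsilon=C\alpha^{-2}$. If it is thin, then $R\asymp N$ and (2.5) gives $N^2J_R\le C\beta^{-2}$. In either case
$$\Lambda\le\sum_k\eta_k\le C\delta^2(\alpha^{-2}+\beta^{-2})\le C$$
on the whole sample space. Because $T\ge0$, the Cauchy–Schwarz inequality yields
$$(E_1T)^2\le C\,E_0T\,E_2T.\tag{2.10}$$
Put $b=\operatorname{bias}(T)$. By (2.8), $E_0T\le b$, $E_1T\ge c\delta-b$ and $E_2T\le C\delta+b$. Thus (2.10) forces $b$ to be at least a constant multiple of $\delta$. □

With a bound on the second moment, we need only control $\Lambda$ with high probability.

**Theorem 2** *Under Assumptions 1 and 2, uniformly in $H\ge\log n$,*
$$B_n(H)\ge c\min\left(\beta_n,\ \beta_n^{1/2}N^{-1}H^{-1/4}\right).$$

**Proof:** Again suppose $\beta>N^{-q}$. Taking the largest permitted $R$ in (2.6), and using (2.5), we find that $\sum_k(F_m/\psi)^2(\nu^{(k)})\le C\beta^{-2}$.

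Now use (2.7) with $R=m$, and with $\delta$ equal to $c_1$ times the minimum in the theorem. Then (1.2), (2.8) and (2.9) continue to hold, and $\eta_k\le C\delta N^2s_k$. Hence
$$\sum_ks_k^2\le C,\qquad\sum_k\eta_k^2\le C\delta^4N^4\beta^{-2}\le Cc_1^4/H.$$
Since $\eta_k-r_k\le2s_k^2+3s_k\eta_k+\eta_k^2$, we have $\Lambda\le C+\sum_kr_k(1-Y_k^*)$.

Under $g_1$ the $Y_k^*$ are standard exponential, so $E_1e^{z(1-Y_k^*)}=e^z/(1+z)\le e^{z^2/2}$ for $z\ge0$. For small $c_1$, therefore,
$$P_1(\Lambda>C+1)\le\exp\Big\{-1\Big/\Big(2\sum_k\eta_k^2\Big)\Big\}\le e^{-(2q+3)H}.$$
By the Cauchy–Schwarz inequality this event contributes at most $Ce^{-(q+1)H}$ to $E_1T$. That is $o(\delta)$, because $\delta\ge c_1N^{-q}H^{-1/4}$. So (2.10) holds with $E_1T-o(\delta)$ in place of $E_1T$, and we conclude as before. □

## 3. POSITIVE PART ESTIMATES

Our estimates use auxiliary normal variables, independent of the data. These can be removed at the end by taking the expectation given the data, which preserves non-negativity and bias and does not increase the second moment.

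We first construct tapered transforms at several scales which are independent apart from a small additive perturbation. Put $\mu=N^{-2}$.

**Lemma 1** *Under Assumptions 1 and 2 there are constants $A>1$, $D$, $C_1$ and even polynomials $w_1,\dots,w_D$ with the following property. Let $m_l=A^lm_0$, $0\le l\le L$, satisfy*
$$m_0\ge n^c,\qquad Am_L\le N,\qquad nm_L^{-d}\ge n^c\tag{3.1}$$
*for some fixed $c>0$. Then one can form a scalar statistic $Z$, and vector statistics $X_{li}$, $1\le i\le D$, of dimension $K_l\asymp nm_l^{-d}$, whose joint distribution has the representation*
$$Z=Z^0+\xi_*,\qquad X_{li}=X_{li}^0+\xi_{li}.$$
*Here $Z^0\sim\mathcal N(0,v)$, the $X^0_{li}\sim\mathcal N(0,V_{li}I)$ and the zero-mean Gaussian vector $\xi=(\xi_*,(\xi_{li}))$ are mutually independent. Also $\operatorname{cov}(\xi)\le C\Delta$, where $\Delta$ is diagonal, with entry $N^{-q}$ for $\xi_*$ and entries $m_l^{-q}$ for $\xi_{li}$. Finally,*
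$$a+\mu\le v\le a+C\mu,\qquad V_{li}=a+O(m_l^{-2}),\tag{3.2}$$
$$\sum_iw_i(0)V_{li}=a+O(m_l^{-q}),\qquad C_1\mu+\sum_iw_i(m_l/N)V_{li}=v+O(m_l^{-q}).\tag{3.3}$$

**Proof:** For a real, infinitely differentiable taper $h$ with compact support in $(0,1)^d$, put $\tilde h(y)=\int h(z)h(z+y)dz$. Let $Q_h$ consist of the terms of degree less than $q$ in the Taylor series of $\tilde h$ at 0. Then $|\tilde h(y)-Q_h(y)|\le C|y|^q$ for all $y$.

The $Q_h$ span the even polynomials of degree less than $q$. Otherwise some non-zero, real, constant-coefficient differential operator $P$, having only terms of even order, would satisfy $\int hPh=0$ for all $h$. As $P$ is symmetric, polarization would give $P=0$.

Choose $h_1,\dots,h_D$, with $\int h_i^2=1$, whose polynomials $Q_i$ form a basis. Define the $w_i$ by $Q_1(ry)=\sum_iw_i(r)Q_i(y)$, and put
$$M_i(m)=\sum_u\gamma_u\cos(u.\lambda)Q_i(u/m).$$
Since $Q_i$ is even and $Q_i(0)=1$,
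$$M_i(m)=a+O(m^{-2}),\quad\sum_iw_i(0)M_i(m)=a,\quad\sum_iw_i(m/N)M_i(m)=M_1(N).\tag{3.4}$$

Put $K_l=\lfloor nm_l^{-d}/(2^{d+1}D)\rfloor$. At least $2DK_l$ of the cubes $m_l\{k+(0,1)^d\}$, $k\in\mathbb Z^d$, lie in $\prod_j(0,n_j)$. Allot $2K_l$ different cubes to each $i$, and let $\mathcal S_{li}$ be the span of the corresponding functions $m_l^{-d/2}h_i(y/m_l-k)$.

At scale $N$ select the single function $N^{-d/2}h_1(y/N)$. Then, for $l=L,\dots,0$ in turn, select $K_l$ orthonormal functions in each $\mathcal S_{li}$. We require them to be orthogonal in $L^2(\mathbb R^d)$ to every function selected at a coarser scale, and to all its derivatives of order less than $q$. This imposes at most $C(1+\sum_{l'>l}K_{l'})$ linear constraints, which is at most $K_l$ if $A$ is large, so the selection is possible.

Let $\sigma_t=\cos(t.\lambda)$ if $\lambda\in\{0,\pi\}^d$, and $\sigma_t=2^{1/2}\cos(t.\lambda)$ otherwise. Define $x(F)=\sum_tF(t)\sigma_tx_t$. Let $F$ and $G$ have unit $L^2$ norm, each being a linear combination of the functions selected at one scale. We claim that
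$$\operatorname{cov}\{x(F),x(G)\}=\sum_u\gamma_u\cos(u.\lambda)I(u)+O(N^{-q}),\quad I(u)=\int F(y)G(y+u)dy.\tag{3.5}$$
Indeed, $\sigma_t\sigma_{t+u}$ equals $\cos(u.\lambda)$, plus $\cos\{(2t+u).\lambda\}$ when $\lambda\notin\{0,\pi\}^d$. The derivatives of order $p$ of $F(y)G(y+u)$ have $L^1$ norm $O(m_0^{-p})$, uniformly in $u$. Its Fourier transform at $\nu\ne0$ is thus $O((m_0|\nu|)^{-p})$ for every $p$. Poisson's summation formula and $m_0\ge n^c$ give (3.5).

Suppose $F$ and $G$ have the same scale $m$. For $|u|\le cm$, pairs of different cubes contribute nothing to $I(u)$. Hence $I(u)=\sum_i\tilde h_i(u/m)\int F_iG_i$, where $F_i,G_i$ are the components built from $h_i$. For other $u$ both sides are bounded by 1 in absolute value. By (1.2), the covariance in (3.5) is therefore $\sum_iM_i(m)\int F_iG_i+O(m^{-q})$.

Suppose instead that $G$ has a strictly coarser scale $m'$. The derivatives of $I$ of order less than $q$ vanish at 0, and those of order $p$ are everywhere $O(m'^{-p})$. Together with $|I|\le1$ this gives $|I(u)|\le C(|u|/m')^q$, so the covariance is $O(m'^{-q})$.

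The covariance matrix of the selected transforms is thus $\Sigma_0+\Sigma_1$, where $\Sigma_0$ is diagonal with entries $M_1(N)$ and $M_i(m_l)$. The block of $\Sigma_1$ for scales $m\le m'$ has operator norm at most
$$Cm'^{-q}=C(mm')^{-q/2}(m/m')^{q/2}.$$
Because the scales are geometrically separated, it follows that $-C_2\Delta\le\Sigma_1\le C_2\Delta$ for a constant $C_2$.

Add independent normal noise with covariance $2C_2\Delta$. The resulting covariance is the sum of $\Sigma_0+C_2\Delta$ and $\Sigma_1+C_2\Delta$. Both are non-negative definite, the first because it dominates $\Sigma_0+\Sigma_1$. The second is taken as $\operatorname{cov}(\xi)$. Add further noise of variance $C_1\mu$ to the transform at scale $N$. Then
$$V_{li}=M_i(m_l)+C_2m_l^{-q},\qquad v=M_1(N)+C_2N^{-q}+C_1\mu,$$
and for large $C_1$ the remaining assertions follow from (3.4). □

If $Y$ is a polynomial of degree at most 2 in jointly Gaussian variables, then
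$$\{E|Y-EY|^p\}^{1/p}\le(p-1)\operatorname{sd}(Y),\qquad p\ge2\tag{3.6}$$
(Janson, 1997, Chapter 5). Write $Y_-=\max(-Y,0)$.

**Lemma 2** *For such a $Y$, suppose that $|EY-a|\le Cr$ and $\operatorname{sd}(Y)\le C(r+n^{-c}a)$, where $0\le a\le1$ and $r\ge n^{-q}$. Then $EY_-=O(r)$.*

**Proof:** If $n^{-c}a\le r$, use $EY_-\le Cr+\operatorname{sd}(Y)$. Otherwise (3.6) gives
$$EY_-\le Cr+a^{1-p}E|Y-EY|^p\le Cr+O(n^{-cp}),$$
and we take $p$ large. □

**Theorem 3** *Under Assumptions 1 and 2 there is an estimate $T\ge0$ with $\operatorname{bias}(T)=O(\beta_n)$ and $ET^2=O(1)$. If $d\ge4$ or $\phi<1/d$, then $B_n(p\log n)\asymp\beta_n$ for every fixed $p\ge1$.*

**Proof:** If $d\le3$ and $\phi=1/d$, then $\beta\asymp N^{-2}$ and we take $T=Z^2$. Otherwise choose the scales as follows.

- If $d\le3$ or $\phi(2q+d-4)\le1$, take $L=0$ and $m_0=N/A$.
- In the remaining cases take $m_0=\beta^{-1/q}$, which is at most $Nn^{-c}$. For $d\ge5$ take $L=0$. For $d=4$ take the largest $L$ with $m_L\le(m_0N)^{1/2}$, so that $L\asymp\log n$.

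In each case (3.1) holds, and
$$m_0^{-q}\le C\beta,\qquad(L+1)^{-2}\sum_{l=0}^Lm_l^{d-4}/n\le C\beta^2.$$
Put
$$Y=(L+1)^{-1}\sum_{l=0}^L\sum_iw_i(0)|X_{li}|^2/K_l.$$
By Lemma 1, $EY=a+O(\beta)$. The joint covariance matrix of the $X_{li}$ is dominated by the diagonal matrix with entries $C(a+m_l^{-2})$. Hence
$$\operatorname{var}(Y)\le C(L+1)^{-2}\sum_l(a+m_l^{-2})^2/K_l\le C(n^{-c}a^2+\beta^2).$$
By Lemma 2, $T=\max(Y,0)$ has the required properties.

If $d\ge4$ or $\phi<1/d$, then $N^2\beta\le C(\log n)^{-1/2}$, and Theorem 2 supplies the matching lower bound. □

## 4. ESTIMATES OF LEAST BIAS

The statistic $Z^2$ overestimates $a$ by about $v-a\asymp N^{-2}$. We can estimate this excess accurately, but subtracting it would destroy non-negativity. We shall instead represent $a$, approximately, as a positive mixture of products of two factors. One is the density of $Z$ at a point. The other is $e^{-\tau v}$, which the finer scales allow us to estimate non-negatively for $\tau$ up to order $1/\varepsilon$.

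For the second factor we truncate the series that Finney (1941) used for unbiased estimation of the exponential of a normal variance.

**Lemma 3** *Given $D$ and $M\ge1$, there are positive constants $c_*,c,C$ with the following property. For $K\ge4$, $t>0$ and real $b_1,\dots,b_D$ with $|b_i|\le M$, there is a function $U\ge0$ on $(\mathbb R^K)^D$ such that*
$$|EU(X_1,\dots,X_D)-e^{-t\ell}|\le(e^{C\eta}-1)e^{-t\ell}+Ce^{C\eta-cK}\tag{4.1}$$
*whenever the $X_i\sim\mathcal N(\xi_i,V_iI)$ are independent and $t(\max_iV_i-\ell)\le c_*K$. Here $\ell=\sum_ib_iV_i$ and $\eta=t\sum_i|\xi_i|^2/K$.*

**Proof:** By rescaling, take $t=1$. Define
$$j(y)=\sum_{r=0}^\infty\frac{\Gamma(K/2)\,y^r}{r!\,\Gamma(K/2+r)},\qquad\Omega(x)=\prod_ij(-b_i|x_i|^2/2),\qquad S(x)=\sum_i|x_i|^2/K.$$
For complex $z$, the average of $e^{z\vartheta.x_i}$ over unit vectors $\vartheta\in\mathbb R^K$ is $j(z^2|x_i|^2/4)$. Taking $z^2=-2b_i$ gives the first of the relations
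$$E\Omega(X)=e^{-\ell}\Omega(\xi),\qquad|\Omega(x)-1|\le e^{MS(x)}-1.$$
The second follows from the series.

Next, $j(-r^2/4)$ is a positive multiple of the Bessel function $J_{K/2-1}(r)$, whose first positive zero exceeds $K/2-1$ (Watson, 1944, Section 15.3). Hence $\Omega>0$ where $S\le\theta_1K$, with $\theta_1=1/(32M)$. For $0<\theta\le\theta_1$ put $U^\theta=\Omega\,1(S\le\theta K)$. This is non-negative and non-decreasing in $\theta$.

Write $\bar V=\max_iV_i$, and suppose $\bar V\le\theta K/(16D)$. Using $S(X)\le2S(X-\xi)+2\eta$ and the $\chi^2$ moment generating function,
$$E|\Omega|1(S>\theta K)\le Ee^{2MS-M\theta K}\le e^{4M\eta+8MD\bar V-M\theta K}.$$
Under this condition on $\bar V$, therefore,
$$|EU^\theta-e^{-\ell}|\le(e^{M\eta}-1)e^{-\ell}+e^{4M\eta-M\theta K/2}.\tag{4.2}$$

Take $\theta_0=\theta_1/(16e^3D)$, $U=U^{\theta_0}$ and $c_*=\theta_0/(32D)$. If $\bar V\le\theta_0K/(16D)$, then (4.2) proves (4.1). Otherwise $\ell\ge c_*K$, and it suffices to show that $EU\le Ce^{C\eta-cK}$.

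If $\bar V\le\theta_1K/(16D)$, this follows from $U\le U^{\theta_1}$ and (4.2). For larger $\bar V$, choose $i$ with $V_i=\bar V$. Multiplying the maximum of the density of $X_i$ by the volume of a ball gives
$$P(|X_i|^2\le\theta_0K^2)\le(e\theta_0K/\bar V)^{K/2}\le e^{-K}.$$
Thus $EU\le e^{M\theta_0K-K}\le e^{-K/2}$. □

**Theorem 4** *Under Assumptions 1 and 2 there is an estimate $T\ge0$ with $\operatorname{bias}(T)=O(\alpha_n)$. Consequently*
$$B_n\asymp\min(\alpha_n,\beta_n).$$

**Proof:** The second assertion follows from the first and Theorems 1 and 3. By (2.2) and Theorem 3, we may suppose that the grid is not thin.

*Choice of scales.* Put $\kappa=N\varepsilon^{1/2}\le1$, so that $\alpha=\kappa\mu=\varepsilon/\kappa$. Apply Lemma 1 with $m_0=\varepsilon^{-1/q}$. For $d\ge3$ take $L=1$. For $d=2$ take the largest $L$ with $m_L\le(m_0N)^{1/2}$, so that $L\asymp\log n$. By (1.3), and then because $m_L\le Nn^{-c}$,
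$$\varepsilon LK_lm_l^2\ge c,\qquad K_l\ge n^c\kappa^{-2},\qquad0\le l\le L.\tag{4.3}$$

We measure the perturbation by
$$\rho=\varepsilon^{-1}\Big\{\xi_*^2+L^{-1}\sum_{l=1}^L\sum_i|\xi_{li}|^2/K_l\Big\}.$$
This is a weighted sum of independent $\chi^2_1$ variables. The weights have bounded sum, and the largest is $O(N^{-q}/\varepsilon+1/K_L)=o(1)$. Hence
$$Ee^{C\rho}=O(1)\quad\text{for every fixed }C.\tag{4.4}$$

*Estimation of $v-a$.* From scale $m_0$ form
$$W=C_1\mu+\sum_i\{w_i(m_0/N)-w_i(0)\}|X_{0i}|^2/K_0.$$
The factors in braces are $O(m_0^2\mu)$. By (3.2), (3.3) and (4.3),
$$EW=v-a+O(\varepsilon),\qquad\operatorname{sd}(W)\le C(a+\mu)K_0^{-1/2}\le Cn^{-c}\kappa v.\tag{4.5}$$
In particular every moment of $|W|/v$ is bounded, by (3.6). Put $b=v-W$ and $\sigma=\kappa v$, so that $\alpha\le\sigma\le\kappa a+C\alpha$. Lemma 2 gives
$$Eb=a+O(\alpha),\qquad Eb_-=O(\alpha).\tag{4.6}$$

*Estimation of $e^{-\tau v}$.* Let $0<\tau\le c_2/\varepsilon$, for a small constant $c_2\le1$. For $l=1,\dots,L$, let $U_l$ be the function of $(X_{l1},\dots,X_{lD})$ given by Lemma 3, with $t=\tau/L$ and $b_i=w_i(m_l/N)$. Conditionally on $\xi$ the lemma applies. Indeed, by (3.2), (3.3) and (4.3),
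$$t(\max_iV_{li}-\ell)\le Cc_2/(\varepsilon Lm_l^2)\le c_*K_l.$$
Define $U(\tau)=e^{-\tau C_1\mu}\prod_{l=1}^LU_l$. By (3.3) and (4.1),
$$|e^{-tC_1\mu}E(U_l\mid\xi)-e^{-tv}|\le(e^{z_l}-1)e^{-tv}+Ce^{z_l-cK_L},$$
where $z_l=Ct(\varepsilon+\sum_i|\xi_{li}|^2/K_l)$. Their sum $z$ is at most $C\tau\varepsilon(1+\rho)$.

The $U_l$ are conditionally independent. On expanding their product,
$$|E\{U(\tau)\mid\xi\}-e^{-\tau v}|\le e^z(e^{-tv}+Ce^{-cK_L})^L-e^{-\tau v}.$$
Since $L=O(\log n)$, $K_L\ge n^c$ and $\tau\varepsilon\le1$, it follows that
$$|e^{\tau v}E\{U(\tau)\mid\xi\}-1|\le Ce^{C\rho}(\tau\varepsilon+e^{\tau v-cK_L}).\tag{4.7}$$

*The estimate.* For $y>0$ write
$$\tau=\tau(y)=\frac1{2\kappa y},\qquad\zeta=\zeta(y)=\frac{W+y}{(\kappa y)^{1/2}},$$
and put $y_0=\kappa(\mu+|W|)/c_2$. For $y\ge y_0$,
$$\tau\le c_2/\varepsilon,\qquad2\tau(W+y)\le2\kappa^{-2}.\tag{4.8}$$
Define
$$T=\frac1{1+\kappa}\sum_{y\ge y_0:\ \zeta(y)^2=Z^2}\frac{y^2}{|y-W|}\,e^{2\tau(W+y)}\,U(\tau).\tag{4.9}$$
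The sum runs over at most two roots of a quadratic, and almost surely neither equals $W$. Clearly $T\ge0$.

To compute its expectation, introduce
$$k_\sigma(y)=(2\pi\sigma y)^{-1/2}e^{-s^2/2},\qquad s=\frac{|b-y|}{(\sigma y)^{1/2}}.$$
For $b>0$ this is the reciprocal inverse Gaussian density, used as a smoothing kernel by Scaillet (2004). The integral $\int_0^\infty y^{-1/2}e^{-P/y-Qy}dy=(\pi/Q)^{1/2}e^{-2\sqrt{PQ}}$, and its derivative in $Q$, give for every real $b$
$$\int_0^\infty k_\sigma\,dy=e^{-2b_-/\sigma},\qquad\int_0^\infty yk_\sigma\,dy=(|b|+\sigma)e^{-2b_-/\sigma}.\tag{4.10}$$
The last expression differs from $b+\sigma$ by at most $b_-$. By (4.6),
$$E\int_0^\infty yk_\sigma\,dy=(1+\kappa)a+O(\alpha).\tag{4.11}$$

Given $\xi$ and $W$, the variable $Z$ is $\mathcal N(\xi_*,v)$ and is independent of the $X_{li}$, $l\ge1$. The sum of its densities at $\pm\zeta$ is
$$2(2\pi v)^{-1/2}e^{-\zeta^2/(2v)}\chi,\qquad\chi=e^{-\xi_*^2/(2v)}\cosh(\xi_*\zeta/v).$$
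Moreover,
$$\zeta'(y)=\frac{y-W}{2\kappa^{1/2}y^{3/2}},\qquad\frac{s^2}2=\tau v-2\tau(W+y)+\frac{\zeta^2}{2v}.\tag{4.12}$$
Changing variables on each interval where $\zeta$ is monotone, we obtain
$$(1+\kappa)E(T\mid\xi,W)=\int_{y_0}^\infty yk_\sigma(y)\,\chi\,e^{\tau v}E\{U(\tau)\mid\xi\}\,dy.\tag{4.13}$$
It remains to show that the expectation of (4.13) differs from the left side of (4.11) by $O(\alpha)$.

*The remainders.* We have $|\zeta|/v\le(2\tau)^{1/2}+sv^{-1/2}$ and $\xi_*^2\le\varepsilon\rho$. For $y\ge y_0$ we also have $\varepsilon\tau\le1$, while $\varepsilon\le v$. Thus $r=|\xi_*\zeta|/v$ satisfies
$$r^2\le\varepsilon\rho(4\tau+2s^2/v),\qquad r\le1+2\rho+s^2/4.$$
Consequently
$$|\chi-1|\le\xi_*^2/(2v)+r^2e^r\le C\varepsilon(\tau+1/v)e^{C\rho+s^2/3}.$$
Combining this with (4.7), we see that (4.13) differs from $\int_0^\infty yk_\sigma\,dy$ by at most $Ce^{C\rho}(I_1+I_2)+I_3$, where
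$$I_1=\varepsilon\int_0^\infty y(\tau+1/v)e^{s^2/3}k_\sigma\,dy,\quad I_2=e^{-cK_L}\int_{y_0}^\infty y\chi e^{\tau v}k_\sigma\,dy,\quad I_3=\int_0^{y_0}yk_\sigma\,dy.$$

Since $e^{s^2/3}k_\sigma=3^{1/2}k_{3\sigma}$, (4.10) gives
$$I_1\le C\varepsilon\{1/\kappa+(|b|+3\sigma)/v\}\le C\alpha(1+|W|/v).$$

For $I_2$ use (4.8), (4.12) and $\chi\le\exp\{\rho+\zeta^2/(4v)\}$. As $\zeta^2\ge y/(4\kappa)$ for $y\ge2|W|$,
$$I_2\le e^{\rho+2\kappa^{-2}-cK_L}\int_0^\infty(y/\sigma)^{1/2}e^{-\zeta^2/(4v)}dy\le Ce^{\rho+2\kappa^{-2}-cK_L}(|W|^{3/2}\sigma^{-1/2}+\sigma).$$
By (4.3), $\exp(2\kappa^{-2}-cK_L)$ decreases faster than any power of $n$. Now (4.4), the moment bounds for $W/v$ and the Cauchy–Schwarz inequality give $Ee^{C\rho}(I_1+I_2)=O(\alpha)$.

Finally, $I_3\le y_0$ by (4.10). Fix $c$ as in (4.5). If $n^{-c}v\le\mu$, then $Ey_0\le C\kappa\mu=C\alpha$. Otherwise (3.6) and (4.5) show that
$$y_0+|W|\le n^{-c/2}v$$
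outside an event of probability $O(n^{-p})$, for every $p$. Since $Ey_0^2=O(1)$, the exceptional event contributes $o(\alpha)$ to $EI_3$. Off that event, $s^2\ge n^{c/2}/4$ for $y\le y_0$. Comparison with $k_{3\sigma}$ then gives $I_3\le3^{1/2}y_0\exp(-n^{c/2}/12)$.

Thus $EI_3=O(\alpha)$ in both cases, and (4.11) and (4.13) give $ET=a+O(\alpha)$. □

## 5. FINAL COMMENTS

1. The two benchmarks quoted in Section 1 are easily checked. By (2.3), the covariance matrix of the data under $g_0$ is at least $cN^{-2}I$. If $T=x'Gx$, with $G$ non-negative definite, estimates $a$ with bias at most $\frac12$, then unit white noise forces $\operatorname{tr}G\ge\frac12$. Its bias at $g_0$ is then at least $cN^{-2}$, whatever tapers and kernel are used. Without the sign restriction, inserting Guyon's unbiased autocovariances in (1.1) for $\max_j|u_j|<N$ gives bias $O(N^{-q})$. The first paragraph of the proof of Theorem 1 shows this to be optimal.

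2. The estimate (4.9) establishes that Theorem 1 is sharp, and is not proposed for data analysis. By Theorem 2, any non-negative estimate with bias $O(B_n)$ has worst-case second moment at least $\exp(c\log^2n)$ on a square, and at least $\exp(n^c)$ on a cube with $3\le d\le6$. We make no claim of optimal mean squared error for any of our estimates.

3. For $d=2,3$ and sides of equal order, Theorems 2 and 3 give, for fixed $p\ge1$,
$$cN^{-2}(p\log n)^{-1/4}\le B_n(p\log n)\le CN^{-2}.$$
Thus no non-negative estimate with polynomially bounded second moment improves Robinson's order by a power of $N$ in these cases. We have not closed the logarithmic gap. When $\phi<1/d$ or $d\ge5$, Theorem 3 does gain a power of $N$ with bounded second moment.

4. The lower bounds remain valid for any class of fields containing those in Assumption 1, whereas the upper bounds use Gaussianity. The lower bounds beyond $N^{-q}$ rely on spectra that vanish, or nearly vanish, at $\lambda$. They are not asserted for classes in which $f(\lambda)$ is bounded away from zero.

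## REFERENCES

Cai, T.T., Ren, Z., Zhou, H.H., 2013. Optimal rates of convergence for estimating Toeplitz covariance matrices. Probab. Theory Related Fields 156, 101-143.

Dahlhaus, R., Künsch, H., 1987. Edge effects and efficient parameter estimation for stationary random fields. Biometrika 74, 877-882.

Derumigny, A., Schmidt-Hieber, J., 2023. On lower bounds for the bias-variance trade-off. Ann. Statist. 51, 1510-1533.

Eckle, T., van Delft, A., Dette, H., 2024. Balancing the edge effect and dimension of spectral spatial statistics under irregular sampling with applications to isotropy testing. arXiv:2401.07522.

Finney, D.J., 1941. On the distribution of a variate whose logarithm is normally distributed. J. R. Statist. Soc. Suppl. 7, 155-161.

Guyon, X., 1982. Parameter estimation for a stationary process on a d-dimensional lattice. Biometrika 69, 95-105.

Hartung, J., 1981. Nonnegative minimum biased invariant estimation in variance component models. Ann. Statist. 9, 278-292.

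Jacob, P.E., Thiery, A.H., 2015. On nonnegative unbiased estimators. Ann. Statist. 43, 769-784.

Janson, S., 1997. Gaussian Hilbert Spaces. Cambridge University Press, Cambridge.

Kartsioukas, R., Stoev, S., Hsing, T., 2023. Spectral density estimation of function-valued spatial processes. arXiv:2302.02247.

Papoulis, A., 1973. Minimum-bias windows for high-resolution spectral estimates. IEEE Trans. Inform. Theory 19, 9-12.

Politis, D.N., 2011. Higher-order accurate, positive semidefinite estimation of large-sample covariance and spectral density matrices. Econometric Theory 27, 703-744.

Politis, D.N., Romano, J.P., 1996. On flat-top kernel spectral density estimators for homogeneous random fields. J. Statist. Plann. Inf. 51, 41-53.

Riedel, K.S., Sidorenko, A., 1995. Minimum bias multiple taper spectral estimation. IEEE Trans. Signal Process. 43, 188-195.

Robinson, P.M., 2007. Nonparametric spectrum estimation for spatial data. J. Statist. Plann. Inf. 137, 1024-1034.

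Romero, J.L., Speckbacher, M., 2021. Spectral-norm risk rates for multi-taper estimation of Gaussian processes. arXiv:2110.06625.

Scaillet, O., 2004. Density estimation using inverse and reciprocal inverse Gaussian kernels. J. Nonparametr. Statist. 16, 217-226.

Watson, G.N., 1944. A Treatise on the Theory of Bessel Functions, 2nd ed. Cambridge University Press, Cambridge.
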